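\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remarks}{Remarks}

\newcommand{\CVDT}{\mathsf{CVDT}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\Jmin}{J_{\min}}
\newcommand{\Jmax}{J_{\max}}
\newcommand{\Pmin}{P_{\min}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hG}{\widehat{G}}

\title{Structure estimation in Ising models under local separation:\\
A short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the conditional variation distance test of Anandkumar, Tan,
Huang and Willsky for Ising model selection on graphs with sparse local
separators. We give a short proof of its consistency, with explicit
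constants in the sample complexity $n=\Omega(\Jmin^{-2}\log p)$. The proof
rests on one induction, in which node potentials are changed one at a
time. It needs no self-avoiding walk tree, and its only outside ingredient
is Hoeffding's inequality. The constants depend on two parameters of the
model, which we bound for the main model classes. We also show that this
dependence is unavoidable: with constants independent of $p$, the original
statement is false for generic edge potentials.
\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 62H12; secondary 05C80.

\noindent\emph{Key words.} Ising models, graphical model selection, local
separation, correlation decay.

\section{Introduction}

A graphical model records the conditional independences among $p$ random
variables in a graph. In many applications the graph is unknown and has to
be estimated from $n$ samples, with $n$ far smaller than $p$. For trees,
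the algorithm of Chow and Liu~\cite{ChowLiu} does this. For graphs of
bounded degree, one can search for the neighborhood of each node by
conditional independence tests~\cite{BMS}.

Anandkumar, Tan, Huang and Willsky~\cite{ATHW} observed that, in an Ising
model with weak enough interactions, it suffices to condition on a few
nodes that block the \emph{short} paths between a given pair. Their
algorithm, conditional variation distance thresholding ($\CVDT$), therefore
applies to graphs of growing degree, such as sparse Erd\H{o}s--R\'enyi
graphs. Their main result \cite[Theorem~1]{ATHW} asserts that $\CVDT$ is
consistent with $n=\Omega(\Jmin^{-2}\log p)$ samples, where $\Jmin$ is the
smallest absolute edge potential. The analysis transfers the model to a
tree of self-avoiding walks.

In this paper, we analyze the same algorithm directly on the graph. We use
the fact that changing the potential of a node $k$ changes the law of
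$X_k$, but not the law of the other variables given $X_k$. This yields one
inequality, which serves for both nonneighbors and neighbors. The complete
consistency proof is Appendix~\ref{app:main}.

\subsection{Summary of results}

We have three results. First, we prove the consistency theorem
(Theorem~\ref{thm:main}) and a finite-sample version of it
(Theorem~\ref{thm:pac}), for edge potentials of either sign and arbitrary
node potentials. The constants left implicit in~\cite{ATHW} are expressed
through two parameters. One is $\Pmin$, the smallest probability of an
event on which the algorithm conditions; it already appears in
\cite[Theorem~2]{ATHW}. The other is a margin $\kappa$, which measures how
much of an edge survives cancellation by other paths. It is positive for
generic potentials.

Second, we bound these parameters independently of $p$
(Lemma~\ref{lem:constants}). The margin is bounded below for attractive
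models. It is also bounded below for arbitrary signs on graphs of large
girth and, when $\Jmin$ dominates $\Jmax^2$, on graphs with few short
paths.

Third, we show that neither parameter can be omitted
(Theorem~\ref{thm:necessary}). If \cite[Theorem~1]{ATHW} is read as
promising constants independent of $p$ for all generic models, then it is
false, and we do not claim it in that form. When $\Pmin$ is bounded below,
our condition on $\kappa$ is necessary as well as sufficient for
consistency at the stated rate. Among such models, our theorem thus covers
every case in which the original conclusion is true.

\subsection{Related work}

The proof in~\cite{ATHW} uses the self-avoiding walk tree of
Weitz~\cite{Weitz}. Wu, Srikant and Ni~\cite{WSN} analyze a more expensive
max--min test. They invoke a known correlation decay theorem for bounded
degrees and give a separate argument for random graphs. They also point out
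that the sample complexity of the test in~\cite{ATHW} depends on how close
the parameters are to the exceptional null set. Uhler et al.~\cite{URBY}
study this phenomenon for Gaussian causal models.
Theorem~\ref{thm:necessary}(2) turns their observation into a
counterexample.

Our path inequality (Lemma~\ref{lem:path}) is not new in substance. For
attractive models without node potentials, the bound by a sum over
self-avoiding paths goes back to Fisher~\cite{Fisher}. For general two-spin
models, Chen, Liu and Vigoda \cite[Lemma~8]{CLV} show that Weitz's tree
preserves influences, and they remark that this can be proved by vertex
splitting and a telescoping sum. That remark is the closest precedent for
our induction. The idea of switching a boundary condition one edge at a
time appears in the recursive coupling of Goldberg, Martin and
Paterson~\cite{GMP} and in~\cite{Weitz}; see also Chen and
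Feng~\cite{ChenFeng}. Our contribution is to apply the telescoping to the
inequality itself, so that no tree or coupling is built, and to derive the
whole analysis of $\CVDT$ from it.

\section{System model}

\subsection{Notation}

A \emph{path} never repeats a node, and its length $|\pi|$ is its number of
edges. For a graph $H$, let $N_l(j;H)$ be the number of paths of length $l$
starting at $j$, so that $N_0=1$. We write $H\setminus S$ for $H$ with the
nodes of $S$ deleted. As in~\cite{ATHW}, $\widetilde O(g)$ means
$O(g\log p)$, and $f=\widetilde\omega(g)$ means $f/(g\log p)\to\infty$. A
property holds for \emph{almost every} (a.e.) graph of a random ensemble if
its probability tends to one as $p\to\infty$. In a deterministic ensemble
it must hold for every graph.

\subsection{Ising models}

The Ising model on a graph $G$ with node set $V$, $|V|=p$, is
\[
P(x)\propto\exp\Bigl(\sum_{(i,j)\in G}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Bigr),
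\qquad x\in\{\pm1\}^V .
\]
The edge potentials satisfy $0<\Jmin\le|J_{ij}|\le\Jmax$, and we set
$\theta:=\tanh\Jmax$. For the model being estimated, $\Jmax$ and
$h_{\max}:=\max_i|h_i|$ stay bounded as $p$ grows. The conditional law
$P^{x_S}:=P(\,\cdot\mid X_S=x_S)$ is an Ising model on $G\setminus S$, with
the same edge potentials and with node potentials
$h_k+\sum_{s\in S}J_{ks}x_s$.

For an Ising model $Q$, define the \emph{influence} of $j$ on $i$ and, for
$i\ne j$, the \emph{effective potential}:
\begin{align*}
D_{i|j}(Q)&:=Q(X_i=+\mid X_j=+)-Q(X_i=+\mid X_j=-),\\
K_{ij}(Q)&:=\frac14\log\frac{Q_{ij}(+,+)\,Q_{ij}(-,-)}{Q_{ij}(+,-)\,Q_{ij}(-,+)}.
\end{align*}
Here $Q_{ij}$ is the law of $(X_i,X_j)$. Note that $D_{i|i}=1$. The
\emph{conditional variation distance} of~\cite{ATHW} is
\[
\nu_{i|j;S}:=\min_{x_S}\bigl|D_{i|j}(P^{x_S})\bigr|,
\qquad S\subset V\setminus\{i,j\}.
\]
Its empirical version $\hnu_{i|j;S}$ is computed from the empirical law
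$\hP$ of $n$ i.i.d.\ samples. A probability conditioned on an event that is
never observed may be given any value in $[0,1]$.

\subsection{Tractable graph families}

\begin{definition}[Local separation]\label{def:sep}
A graph is \emph{$(\eta,\gamma)$-locally separated} if, for every ordered
pair of nonneighbors $(i,j)$, some set
$S_\gamma(i,j)\subset V\setminus\{i,j\}$ of at most $\eta$ nodes meets every
path of length at most $\gamma$ from $i$ to $j$.
\end{definition}

The separators in \cite[Definition~1]{ATHW} disconnect $i$ from $j$ inside
the ball of radius $\gamma$ around $i$, so they have this property.

The threshold $J^*$ on the edge potentials is characterized in the
supplement to~\cite{ATHW}. We use it in the following form, as a bound on
the growth of self-avoiding walks. Explicit values are verified in
Section~\ref{sec:examples}.

\begin{definition}[Threshold]
A value $J^*\in(0,\infty]$ is a \emph{threshold} for an ensemble if, for
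a.e.\ graph, the local separators can be chosen so that
\begin{equation}\label{eq:growth}
\max_{(i,j)\notin G}N_\gamma\bigl(i;G\setminus S_\gamma(i,j)\bigr)
=\widetilde O\bigl((\tanh J^*)^{-\gamma}\bigr).
\end{equation}
\end{definition}

\section{Method and guarantees}

\subsection{Assumptions}

The assumptions of~\cite{ATHW} are as follows.
\begin{itemize}
\item[(A1)] \emph{Sample complexity}: $p\to\infty$ and
$n=\Omega(\Jmin^{-2}\log p)$.
\item[(A2)] \emph{Bounded edge potentials}: $\alpha:=\theta/\tanh J^*<1$,
where $J^*$ is a threshold for the ensemble.
\item[(A3)] \emph{Local separation}: a.e.\ graph is $(\eta,\gamma)$-locally
separated, with $\eta=O(1)$ and
$\Jmin\alpha^{-\gamma}=\widetilde\omega(1)$.
\item[(A4)] \emph{Generic edge potentials}: the vector $(J_{ij})$ lies
outside an exceptional set of Lebesgue measure zero.
\end{itemize}
The constant in (A1) will be given in terms of
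\[
\Pmin:=\min_{|A|\le\eta+1,\;x_A}P(X_A=x_A),\qquad
\kappa:=\min_{(i,j)\in G}\ \min_{|S|\le\eta,\;x_S}
\frac{\tanh|K_{ij}(P^{x_S})|}{\Jmin},
\]
where $S$ ranges over subsets of $V\setminus\{i,j\}$.

\subsection{Conditional variation distance thresholding}

Given $\xi>0$, the algorithm $\CVDT$ returns the graph $\hG$ formed by the
pairs $(i,j)$ with
\[
\min_{S\subset V\setminus\{i,j\},\ |S|\le\eta}\hnu_{i|j;S}>\xi .
\]
In~\cite{ATHW}, $\xi$ is required to be $O(\Jmin)$,
$\widetilde\omega(\alpha^\gamma)$ and $\Omega(\sqrt{\log p/n})$. With the
constants written out, we take these conditions to be
\begin{equation}\label{eq:xi}
\xi\le\frac{\kappa\Pmin}{4}\,\Jmin,\qquad
\xi=\widetilde\omega(\alpha^\gamma),\qquad
\xi\ge4\sqrt{\frac{\eta+3}{\Pmin}}\,\sqrt{\frac{\log p}{n}} .
\end{equation}

\subsubsection{Structural consistency of $\CVDT$}

\begin{theorem}[Structural consistency]\label{thm:main}
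Assume \textup{(A2)--(A4)}. Then $\kappa>0$, and if $\xi$
satisfies~\eqref{eq:xi} for a.e.\ graph, then
\[
\lim_{p\to\infty}P[\hG\ne G]=0 .
\]
If $\kappa$ and $\Pmin$ are bounded away from zero, such a $\xi$ exists at
the rate \textup{(A1)}, namely as soon as
\begin{equation}\label{eq:n}
n\ge\frac{256(\eta+3)}{\kappa^2\Pmin^3}\,\Jmin^{-2}\log p .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\begin{remarks}
(1) \emph{Random graphs}: The probability is over both the graph and the
samples. In~\eqref{eq:xi} and~\eqref{eq:n}, one may replace $\kappa$ and
$\Pmin$ by lower bounds valid for a.e.\ graph.

(2) \emph{Role of \textup{(A4)}}: Genericity is used only to show that
$\kappa>0$. It can be dropped whenever $\kappa$ is bounded below by other
means.
\end{remarks}

\begin{proof}[Proof outline]
(i) Flipping $X_j$ shifts the node potentials of the neighbors of $j$.
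Making these shifts one at a time bounds $D_{i|j}$ by a sum over paths,
which is small once the short paths are blocked. (ii) For neighbors,
$|D_{i|j}|$ is comparable to $\tanh|K_{ij}|$, and $K_{ij}$ equals $J_{ij}$
plus a term that does not depend on $J_{ij}$. (iii) Hoeffding's inequality
carries both estimates over to the samples.
\end{proof}

\subsubsection{PAC guarantees for $\CVDT$}

Theorem~\ref{thm:main} follows from a statement about a single model.

\begin{theorem}[Finite-sample guarantee]\label{thm:pac}
Let $G$ be $(\eta,\gamma)$-locally separated, and set
\[
\varepsilon_\gamma:=\theta^\gamma\max_{(i,j)\notin G}
N_\gamma\bigl(i;G\setminus S_\gamma(i,j)\bigr).
\]
If $2\varepsilon_\gamma\le\xi\le\kappa\Pmin\Jmin/4$, then
\[
P[\hG\ne G]\le(2p)^{\eta+2}\exp(-n\Pmin\xi^2/16).
\]
\end{theorem}

We next bound $\kappa$ and $\Pmin$. Call an ensemble a \emph{local-paths
ensemble} if a.e.\ graph has at most $\eta$ paths of length at most
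$\gamma$ between any two nodes, and satisfies
$\max_iN_\gamma(i;G)=\widetilde O((\tanh J^*)^{-\gamma})$. Such a graph is
$(\eta,\gamma)$-locally separated: take one interior node from each short
path.

\begin{lemma}[Bounds on the constants]\label{lem:constants}
Assume \textup{(A2)} and \textup{(A3)}.
\begin{enumerate}
\item[(1)] If all edge potentials are positive, then
$\kappa\ge\tanh(\Jmin)/\Jmin=\Omega(1)$.
\item[(2)] In a local-paths ensemble, $\kappa=\Omega(1)$ for all signs of
the potentials, provided that $\Jmin\ge(1+\delta)(\eta-1)\Jmax^2$ for a
fixed $\delta>0$.
\item[(3)] If the maximum degree $\Delta$ satisfies $\Delta\Jmax=O(1)$,
then $\Pmin=\Omega(1)$.
\item[(4)] In a local-paths ensemble, $\Pmin=\Omega(1)$ whenever
$\min_{i,x_i}P(X_i=x_i)=\Omega(1)$. This holds in particular when $h=0$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:constants}.

\subsection{Examples of tractable graph families}\label{sec:examples}

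\begin{example}[Bounded degree]
If $\Delta=O(1)$, let $S_\gamma(i,j)$ be the neighborhood of $i$. Then
$\eta=\Delta$ and $\varepsilon_\gamma=0$ for every $\gamma\ge1$, so
$J^*=\infty$. Lemma~\ref{lem:constants}(3) bounds $\Pmin$.
\end{example}

\begin{example}[Bounded local paths]
Suppose that any two nodes are joined by at most $\eta$ paths of length at
most $\gamma$, as in the large-girth and random regular ensembles
of~\cite{ATHW}. Since $N_\gamma\le\Delta^\gamma$, we may take
$J^*=\atanh(1/\Delta)$. Here $\varepsilon_\gamma\le\alpha^\gamma$, so
$\widetilde\omega$ can be weakened to $\omega$ in (A3) and~\eqref{eq:xi}.
Assumption (A2) gives $\Delta\Jmax=O(1)$, and hence $\Pmin=\Omega(1)$.

If the girth exceeds $2\gamma$, then $\eta=1$ and
Lemma~\ref{lem:constants}(2) applies to all potentials. It also applies for
any fixed $\eta$ when $\Jmin=\Theta(1/\Delta)$ and $\Delta\to\infty$. In
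that case $O(\Delta^2\log p)$ samples suffice.
\end{example}

\begin{example}[Erd\H{o}s--R\'enyi graphs]\label{ex:er}
Let each edge be present independently with probability $c/p$, where
$c\ge c_0$ for a fixed $c_0>1$ and $c=O(\mathrm{poly}\log p)$. Fix $a>4$
and let $\gamma=\lfloor\log p/(a\log c)\rfloor$. This is a local-paths
ensemble with $\eta=2$ and $J^*=\atanh(1/c)$; the standard estimates are
proved in Appendix~\ref{app:er}. Suppose that $h=0$, $\Jmin=\Theta(1/c)$
and $\alpha$ is bounded away from one. Then (A3) holds, and $O(c^2\log p)$
samples suffice under either (1) or (2) of Lemma~\ref{lem:constants}.
\end{example}

These are the values of $J^*$ in \cite[Lemma~1(1)--(4)]{ATHW}. For
small-world graphs, Theorem~\ref{thm:main} applies with any $J^*$
satisfying~\eqref{eq:growth}. That count includes paths using grid edges.
The value $\atanh(1/c)$ in \cite[Lemma~1(5)]{ATHW} does not account for
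them, and we do not claim it.

\subsection{Comparison with previous results}

A proof through Weitz's tree has three stages. One constructs the tree,
with boundary conditions at the leaves that close cycles. One then proves
that it reproduces the marginals or influences of the graph. Finally, one
estimates the decay of influence on a tree with node potentials.
Lemma~\ref{lem:path} replaces all three stages by one induction, and it
applies equally to deterministic and random graphs.

The analysis of neighbors needs no further tools. The identity
$K_{ij}=J_{ij}+R$ of Lemma~\ref{lem:pair} treats generic potentials, since
$R$ does not depend on $J_{ij}$. Moreover, $\tanh R$ is itself an
influence, so Lemma~\ref{lem:path} gives its sign for attractive models and
its size for local-paths ensembles. No correlation inequality and no result
on zeros of analytic functions is required.

\section{Necessary conditions for graph estimation}

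We now show that Theorem~\ref{thm:main} has to involve $\kappa$ and
$\Pmin$.

\begin{theorem}[Necessity of the constants]\label{thm:necessary}
\leavevmode
\begin{enumerate}
\item[(1)] If $\kappa\Jmin\le\xi/2$, then
$P[\hG\ne G]\ge1-8\exp(-n\Pmin\xi^2/16)$.
\item[(2)] Let $G$ consist of $p/3$ disjoint triangles, with $h=0$ and edge
potentials drawn independently and uniformly from
$[-0.4,-0.01]\cup[0.01,0.4]$. For almost every draw, $P[\hG\ne G]\to1$
whenever $n\le p$ and $\xi=\Omega(\sqrt{\log p/n})$.
\item[(3)] Let $G$ consist of two disjoint stars with $\lceil\log p\rceil$
leaves each, together with isolated nodes. Let $h\equiv1$, and take any
edge potentials in $[0.1,0.2]$. Exchange the labels of the two centers with
probability $1/2$. If $n\le p^{1/10}$, every estimator of the graph errs
with probability at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:necessary}.

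\begin{remarks}
(1) Suppose that $\Pmin=\Omega(1)$ and $n=O(\Jmin^{-2}\log p)$. Any
$\xi=\Omega(\sqrt{\log p/n})$ is then $\Omega(\Jmin)$. By part~(1),
consistency forces $\kappa=\Omega(1)$ for a.e.\ graph. This is the converse
of Theorem~\ref{thm:main}.

(2) Both examples are local-paths ensembles satisfying (A2) and (A3), with
$\eta=2$, $\gamma=p$ and $J^*=\atanh(1/2)$. Neither is excluded by removing
a null set of potentials. The first has $\Pmin=\Omega(1)$, and the second
has $\kappa=\Omega(1)$.
\end{remarks}

\section{Conclusion}

The consistency of $\CVDT$ follows from one induction over nodes, a
computation with two variables and Hoeffding's inequality. The argument
also identifies what the rate $\Jmin^{-2}\log p$ requires beyond local
separation and weak potentials. The conditioning events must not be rare,
and no edge may be nearly cancelled by other paths.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:pac}}\label{app:main}

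We use the function
\begin{equation}\label{eq:phi}
\phi(u,J):=\frac{\tanh(u+J)-\tanh(u-J)}2=\frac{\sinh2J}{\cosh2u+\cosh2J}.
\end{equation}
It has the sign of $J$, and its absolute value is largest at $u=0$, where
$\phi(0,J)=\tanh J$. A $\pm1$ variable with law proportional to $e^{vx}$
equals $+$ with probability $(1+\tanh v)/2$. Thus $\phi(u,J)$ is the change
in this probability as $v$ moves from $u-J$ to $u+J$.

\begin{lemma}[Path inequality]\label{lem:path}
Let $Q$ be an Ising model on a graph $H$, with edge potentials at most
$\Jmax$ in absolute value and arbitrary node potentials. For all nodes
$i,j$ and all integers $l\ge0$,
\[
|D_{i|j}(Q)|\le W_l(j,i;H):=\theta^lN_l(j;H)
+\sum_{\pi:\,j\to i,\ |\pi|<l}\theta^{|\pi|},
\]
where the sum is over paths in $H$. If the edge potentials are nonnegative,
then $D_{i|j}(Q)\ge0$.
\end{lemma}

\begin{proof}
We use induction on the number of nodes. If $i=j$, then
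$D_{i|j}=1\le W_l$. Let $i\ne j$, and let $k_1,\dots,k_d$ be the neighbors
of $j$. Given $X_j=\pm$, the other variables form the Ising model on
$H\setminus j$ with node potentials $h_k\pm J_{jk}$. Start from
$Q_0:=Q(\,\cdot\mid X_j=-)$, and obtain $Q_r$ from $Q_{r-1}$ by switching
the potential of $k_r$ from $h_{k_r}-J_{jk_r}$ to $h_{k_r}+J_{jk_r}$. Then
$Q_d=Q(\,\cdot\mid X_j=+)$.

Step $r$ changes the probability of $X_{k_r}=+$ by $\phi(u_r,J_{jk_r})$,
for some real $u_r$. It does not change the conditional law given
$X_{k_r}$. By the law of total probability, it changes the probability of
$X_i=+$ by $\phi(u_r,J_{jk_r})D_{i|k_r}(Q_r)$. Summing over the steps,
\[
D_{i|j}(Q)=\sum_{r=1}^d\phi(u_r,J_{jk_r})\,D_{i|k_r}(Q_r).
\]
The claim about the sign follows by induction. The bound is trivial for
$l=0$, since $W_0=1$. For $l\ge1$, induction gives
\[
|D_{i|j}(Q)|\le\theta\sum_{r=1}^dW_{l-1}(k_r,i;H\setminus j)=W_l(j,i;H),
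\]
where the equality sorts the paths from $j$ by their first edge.
\end{proof}

\begin{lemma}[Two-node marginals]\label{lem:pair}
Let $(i,j)$ be an edge of an Ising model $Q$. Write $K=K_{ij}(Q)$ and
$q=Q(X_i=+)$.
\begin{enumerate}
\item[(a)] $K=J_{ij}+R$, where $R$ does not depend on $J_{ij}$. Moreover,
$\tanh R=D_{i|j}(Q')$ for a model $Q'$ obtained from $Q$ by deleting the
edge $(i,j)$ and changing $h_i$.
\item[(b)] $q(1-q)\tanh|K|\le|D_{i|j}(Q)|\le\tanh|K|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every positive function on $\{\pm1\}^2$ is a constant multiple of
$\exp(Rx_ix_j+ax_i+bx_j)$ for some reals $R,a,b$. Summing out the other
variables therefore gives
\[
Q_{ij}(x_i,x_j)\propto
\exp\bigl((J_{ij}+R)x_ix_j+(h_i+a)x_i+(h_j+b)x_j\bigr),
\]
where $R,a,b$ do not depend on $J_{ij},h_i,h_j$. Hence $K=J_{ij}+R$ and
$D_{i|j}(Q)=\phi(h_i+a,K)$. This gives the upper bound in (b). Setting
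$J_{ij}=0$ and $h_i=-a$ gives (a).

For the lower bound, let $q_0\le q_1$ be the two values of
$Q(X_i=+\mid X_j=\pm)$. Then $q_0\le q\le q_1$ and
$q_0(1-q_1)=e^{-4|K|}q_1(1-q_0)$. Therefore
\[
|D_{i|j}(Q)|=q_1(1-q_0)-q_0(1-q_1)=q_1(1-q_0)\bigl(1-e^{-4|K|}\bigr)
\ge q(1-q)\tanh|K|.\qedhere
\]
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
If $B$ and $C$ are events with $P(C)\ge\Pmin$, and $0<t\le1/2$, then
\[
P\bigl[\,|\hP(B\mid C)-P(B\mid C)|>t\,\bigr]\le2e^{-n\Pmin t^2}.
\]
\end{lemma}

\begin{proof}
Hoeffding's inequality~\cite{Hoeffding} states that the average of $M$
i.i.d.\ Bernoulli variables differs from its mean by more than $t$ with
probability at most $2e^{-2Mt^2}$. Condition on which samples lie in $C$,
and apply it with $M$ equal to their number; for $M=0$ the bound is
trivial. Since $M$ is binomial and $1-e^{-2t^2}\ge t^2$,
\[
\mathbb E\,e^{-2Mt^2}=\bigl(1-P(C)(1-e^{-2t^2})\bigr)^n
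\le e^{-n\Pmin t^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
\emph{Nonneighbors.} Let $(i,j)\notin G$ and $S=S_\gamma(j,i)$. The graph
$G\setminus S$ has no path from $j$ to $i$ of length less than $\gamma$.
Lemma~\ref{lem:path}, applied to $P^{x_S}$ with $l=\gamma$, gives
$\nu_{i|j;S}\le\varepsilon_\gamma\le\xi/2$.

\emph{Neighbors.} Let $(i,j)\in G$, $|S|\le\eta$ and $q=P^{x_S}(X_i=+)$.
Both $q$ and $1-q$ are at least $\Pmin$, and one of them is at least $1/2$.
Lemma~\ref{lem:pair}(b) gives $\nu_{i|j;S}\ge\kappa\Pmin\Jmin/2\ge2\xi$.

\emph{Sampling.} The algorithm estimates at most $2p^2(2p)^\eta$
probabilities $P(X_i=+\mid x_j,x_S)$. Apply Lemma~\ref{lem:conc} to each of
them with $t=\xi/4$. Except with probability
$(2p)^{\eta+2}\exp(-n\Pmin\xi^2/16)$, every $\hnu_{i|j;S}$ is within
$\xi/2$ of $\nu_{i|j;S}$. The test statistic is then at most $\xi$ for
nonneighbors and at least $3\xi/2$ for neighbors, so $\hG=G$.
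\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an edge $(i,j)$, a set $S$, a configuration $x_S$ and all potentials
other than $J_{ij}$. By Lemma~\ref{lem:pair}(a), $K_{ij}(P^{x_S})$ vanishes
for exactly one real value of $J_{ij}$. By Fubini's theorem,
$\{\kappa=0\}$ is a finite union of null sets. So $\kappa>0$ under (A4).

By~\eqref{eq:growth} and~\eqref{eq:xi}, a.e.\ graph has
$\varepsilon_\gamma=O(\alpha^\gamma\log p)=o(\xi)$. Hence
Theorem~\ref{thm:pac} applies, and the last condition in~\eqref{eq:xi}
bounds the error probability by $2^{\eta+2}/p$. The remaining graphs have
probability $o(1)$.

Finally, suppose that $\kappa$ and $\Pmin$ are bounded below, and take
$\xi=\kappa\Pmin\Jmin/4$. The second condition in~\eqref{eq:xi} follows
from (A3), and the third is~\eqref{eq:n}.
\end{proof}

\section{Proof of Lemma~\ref{lem:constants}}\label{app:constants}

Since $\Jmax$ is bounded, $\tanh\Jmin=\Omega(\Jmin)$. In a local-paths
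ensemble, (A3) gives
\[
\varepsilon:=\theta^\gamma\max_jN_\gamma(j;G)=O(\alpha^\gamma\log p)=o(\Jmin).
\]
For an edge $(i,j)$, write $K=K_{ij}(P^{x_S})=J_{ij}+R$ as in
Lemma~\ref{lem:pair}(a). Then Lemma~\ref{lem:path} applies to $\tanh R$.

(1) Lemma~\ref{lem:path} gives $R\ge0$, so $K\ge\Jmin$.

(2) After the edge is deleted, at most $\eta-1$ paths of length less than
$\gamma$ join $j$ to $i$, and each has length at least two. Hence
$\tanh|R|\le(\eta-1)\theta^2+\varepsilon$. The function $\tanh(x)/x$ is
decreasing and at most one for $x>0$, so
\[
(\eta-1)\theta^2\le\frac{\Jmin}{1+\delta}\Bigl(\frac{\theta}{\Jmax}\Bigr)^2
\le\frac{\tanh\Jmin}{1+\delta}.
\]
Since $\tanh$ is increasing and subadditive on $[0,\infty)$,
\[
\tanh|K|\ge\tanh\Jmin-\tanh|R|
\ge\frac{\delta}{1+\delta}\tanh\Jmin-\varepsilon=\Omega(\Jmin).
\]

(3) Given all the other variables, and hence given any subset of them,
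$X_i$ takes each value with probability at least
$b:=(1+e^{2h_{\max}+2\Delta\Jmax})^{-1}$. Thus $\Pmin\ge b^{\eta+1}$.

(4) Let $|A|\le\eta+1$. Delete one edge from each path of length at most
$\gamma$ between two nodes of $A$, and call the resulting model $Q$. At
most $m=\eta\binom{\eta+1}2$ edges are deleted, so every probability
changes by a factor of at most $e^{2m\Jmax}=O(1)$. In particular, the
one-node probabilities of $Q$ are at least some $q=\Omega(1)$.

Let $i,j\in A$ be distinct and let $T\subset A\setminus\{i,j\}$. The
probability $Q(x_i\mid x_T)$ is an average of the two values of
$Q(x_i\mid x_j,x_T)$, which differ by at most $\varepsilon$ by
Lemma~\ref{lem:path}. Conditioning on one more node of $A$ thus changes the
probability of $x_i$ by at most $\varepsilon$. By the chain rule,
$Q(x_A)\ge(q-\eta\varepsilon)^{\eta+1}=\Omega(1)$, and so
$P(x_A)=\Omega(1)$. When $h=0$, each $X_i$ is uniform by symmetry.\qed

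\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}

(1) If $\xi\ge1$, no edge is returned, so let $\xi<1$. Choose an edge
$(i,j)$ and a configuration $x_S$ attaining $\kappa$. By
Lemma~\ref{lem:pair}(b), both $|D_{i|j}(P^{x_S})|$ and $|D_{j|i}(P^{x_S})|$
are at most $\xi/2$. Apply Lemma~\ref{lem:conc} with $t=\xi/4$ to the four
conditional probabilities involved. With the stated probability,
$\hnu_{i|j;S}$ and $\hnu_{j|i;S}$ are both at most $\xi$, and the edge is
missed.

(2) In a triangle $\{i,j,k\}$, summing out $X_k$ gives $K_{ij}(P)=J_{ij}+R$
with $R=\atanh(\tanh J_{ik}\tanh J_{jk})$. With constant probability
$J_{ik},J_{jk}\in[0.2,0.3]$, and then $R\in[0.03,0.09]$. Hence each
triangle independently has $|K_{ij}(P)|\le p^{-1/2}$ with probability
$\Omega(p^{-1/2})$. The probability that none does is
$e^{-\Omega(\sqrt p)}$. By the Borel--Cantelli lemma, almost every draw has
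$\kappa\Jmin\le p^{-1/2}$ for all large $p$. Since $n\le p$, we have
$p^{-1/2}=o(\xi)$. Also $n\xi^2\to\infty$, and $\Pmin=\Omega(1)$ by
Lemma~\ref{lem:constants}(3). The claim follows from part~(1).

(3) Summing out the leaves, the odds that a center $u$ equals $+$ are
\[
e^2\prod_{k:\,(u,k)\in G}\frac{\cosh(1+J_{uk})}{\cosh(1-J_{uk})}
\ge\Bigl(\frac{\cosh1.1}{\cosh0.9}\Bigr)^{\log p}\ge p^{1/7}.
\]
With probability at least $1-2np^{-1/7}=1-o(1)$, both centers therefore
equal $+$ in every sample. Such data have the same likelihood under the two
labelings, whose graphs are different.\qed

\section{Path counts for Example~\ref{ex:er}}\label{app:er}

\emph{Sizes of balls.} Let $Z_k$ be the number of nodes at distance $k$
from a fixed node, and let $s_k=1+c+\dots+c^k$. Given the breadth-first
search up to depth $k-1$, the variable $Z_k$ is stochastically dominated by
a $\mathrm{Binomial}(pZ_{k-1},c/p)$ variable. Since
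$c(e^{1/s_k}-1)\le c/(s_k-1)=1/s_{k-1}$,
\[
\mathbb E\,e^{Z_k/s_k}\le\mathbb E\,e^{Z_{k-1}/s_{k-1}}\le\dots\le e .
\]
By Markov's inequality, $Z_k>3s_k\log p$ has probability at most $e/p^3$. A
union bound over the node and $k$ shows that, in a.e.\ graph, every ball of
radius $\gamma$ has $O(c^\gamma\log p)$ nodes.

\emph{Cycles in balls.} Suppose that the subgraph induced by such a ball
has two edges outside its breadth-first tree. Join their endpoints to the
center along the tree, and repeatedly remove leaves. This leaves a
connected graph with $v\le4\gamma+1$ nodes, $v+1$ edges and no leaves. It
is a cycle with a path across it, or two cycles joined at a node or by a
path. In each case it consists of a spanning path with one extra edge at
each end. The expected number of these subgraphs is at most
\[
\sum_{v\le4\gamma+1}p^vv^2(c/p)^{v+1}\le(4\gamma+1)^3c^2p^{4/a-1}=o(1).
\]
So, in a.e.\ graph, every ball of radius $\gamma$ contains at most one
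cycle. At most two paths of length at most $\gamma$ then lead from its
center $i$ to any given node. It follows that $\eta=2$ suffices and that
$N_\gamma(i;G)=O(c^\gamma\log p)$.\qed

\end{document}
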